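# Element-Wise Back-Off: An Approximation Scheme for the Ergodic Log-Det Rate of Networks with Independent Rayleigh Links at Any SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Designing a clustered cell-free network requires many evaluations of ergodic rates. Monte Carlo simulation pays for a matrix factorization in every sample. Deterministic equivalents are much cheaper, but their error per user does not vanish on general path-loss profiles. This paper obtains arbitrary per-user accuracy, at a cost linear in the number of links up to logarithmic factors, for the ergodic sum rate $C=\mathbb E\log\det(\mathbf I+\mathbf G\mathbf G^\dagger)$ at fixed transmit powers. The only assumption is that the $K\times N$ channel $\mathbf G$ has independent Rayleigh entries, with arbitrary variances. We prove that, up to an error $\varepsilon\min(K,N)$, every such network reduces to one whose signal-to-noise ratio (SNR) is bounded in terms of $\varepsilon$ alone. The reduction attenuates each node and adds the attenuation back to the rate. It yields a deterministic algorithm that computes $C$ within $\varepsilon\min(K,N)$ in $O_\varepsilon(KN\Lambda^2)$ operations, where $\Lambda$ is logarithmic in the network size and the SNR. The hidden constant is doubly exponential in $\varepsilon^{-1}\log(1/\varepsilon)$. A randomized version needs only $KN(\Lambda/\varepsilon)^{O(1)}$ operations.

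**Index Terms**—clustered cell-free networks, ergodic rate, variance profile, approximation scheme, stable polynomials

## I. Introduction

A clustered cell-free network is divided into subnetworks, and the base stations of each subnetwork serve its users jointly [1]. Since the antennas are spread over an area, the link gains differ by many orders of magnitude. Some users are served by a single nearby antenna and others by hundreds of distant ones.

The ergodic rate of such a network is usually estimated by Monte Carlo simulation. With $K$ users and $N\ge K$ antennas, a standard factorization costs $O(K^2N)$ operations per sample. Stochastic Chebyshev and Lanczos methods [2], [3] avoid the factorization. However, their guarantees require a number of matrix-vector products that grows with the square root of the condition number, and hence polynomially with the SNR.

Random matrix theory replaces the simulation by a deterministic equivalent obtained from $K+N$ fixed-point equations [4]; see [5] for recent convergence rates. Niu, Hao, Wu and Wang [6] developed an element-wise version for clustered networks, called SERE. It costs $O(KN)$ per iteration and stays numerically stable as regularized zero-forcing (RZF) approaches zero-forcing (ZF). These equivalents are justified when each link is individually weak. Otherwise they can be wrong by a constant per user, however large the network is (see Section V).

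Another approach moves the expectation inside the logarithm, which turns the rate into a permanent [7], [8]. Dong and Jain [9] and Kudria, Luo and Majid [10] recently gave deterministic approximations of the log-permanent with arbitrarily small error per row. But even the exact permanent locates the rate only within an interval of length $\gamma K$, where $\gamma$ is Euler's constant. To our knowledge, a constant error per user was the best deterministic polynomial-time guarantee valid for all profiles and all SNRs.

In this paper, we remove this error floor for the log-det sum rate under independent Rayleigh fading. Theorem 1 shows that the nodes can be attenuated, independently of the fading, so that the SNR becomes bounded and the lost rate is almost exactly the total attenuation. Theorem 2 finds the attenuation by an element-wise iteration. It gives a deterministic approximation scheme for the rate and for the mean resolvent diagonal. It also gives a randomized scheme for the rate whose cost per link is polynomial in $1/\varepsilon$ and in the logarithms of the size and the SNR.

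The idea of minimizing a matching partition function over node scalings comes from [9], [10]. The control of unmatched nodes by a correlation inequality goes back to Heilmann and Lieb [11] and Csikvári [12]. The second stage of our proof adapts these ideas. They do not apply directly to an expected logarithm, and the first and third stages supply the missing steps.

Our results concern joint processing at fixed powers. They do not cover the individual RZF rates studied in [6]. The deterministic scheme is a complexity result, and its dependence on $\varepsilon$ is not practical.

## II. System Model

### A. Signal Model

Consider a subnetwork with $K$ single-antenna users, indexed by $i$, and $N$ antennas, indexed by $j$. The downlink signal is $\mathbf y=\mathbf G\mathbf x+\mathbf z$, where $\mathbf z$ is unit-variance Gaussian noise and the entries

$$g_{ij}\sim\mathcal{CN}(0,\theta_{ij})$$

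are independent. The variances $\theta_{ij}\ge0$ are arbitrary and include the SNR. In the notation of [6], $\theta_{ij}=l_{ij}^2/(N\alpha)$, where $l_{ij}$ is the large-scale fading coefficient and $\alpha$ is the regularization parameter.

Users and antennas together form the node set $V$, of size $n=K+N$. The set of links is $E=\{(i,j):\theta_{ij}>0\}$. Nodes without links are discarded, so $n\le2|E|$. Logarithms are natural, and

$$\Lambda=1+\log\Big(n+\sum_{e\in E}\theta_e\Big).$$

### B. Achievable Rate

We study

$$C=C(\theta)=\mathbb E\log\det(\mathbf I+\mathbf G\mathbf G^\dagger).\tag{1}$$

This is the ergodic uplink sum capacity with constant unit powers. By duality [13], dirty-paper coding achieves the same sum rate in the downlink with total power $K$.

We also study the resolvent diagonal $q(\mathbf G)\in(0,1]^V$, given by

$$q_i=[(\mathbf I+\mathbf G\mathbf G^\dagger)^{-1}]_{ii},\qquad q_j=[(\mathbf I+\mathbf G^\dagger\mathbf G)^{-1}]_{jj}.\tag{2}$$

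Up to normalization, these are the entries that SERE approximates. The RZF precoder $\mathbf G^\dagger(\mathbf I+\mathbf G\mathbf G^\dagger)^{-1}$ gives user $i$ the gain $1-q_i$.

Definitions (1) and (2) are symmetric in users and antennas, so we assume $K\le N$. Arithmetic operations, comparisons, evaluations of $\exp$ and $\log$, and Gaussian draws each count as one operation. The letter $c$ denotes positive absolute constants, which may change from line to line.

## III. Element-Wise Back-Off Analysis

This section reduces an arbitrary network to one with bounded SNR. For $u\in\mathbb R^V$, define

$$\theta^u_{ij}=\theta_{ij}e^{-u_i-u_j},\qquad g^u_{ij}=g_{ij}e^{-(u_i+u_j)/2}.$$

We call $u$ a *back-off* if $u\ge0$. The remaining SNR at node $v$ and the total remaining SNR are

$$d_v(u)=\sum_{e\ni v}\theta_e^u,\qquad \Pi(u)=\sum_e\theta_e^u.$$

Adding the attenuation back to the rate gives

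$$f_{\mathbf G}(u)=\log\det(\mathbf I+\mathbf G^u\mathbf G^{u\dagger})+\sum_vu_v.\tag{3}$$

Let $\mathbf H=\begin{pmatrix}0&\mathbf G\\ \mathbf G^\dagger&0\end{pmatrix}$. By the Cauchy–Binet formula, $f_{\mathbf G}(u)=\log Z_{\mathbf G}(e^u)$, where

$$Z_{\mathbf G}(a)=\sum_{|S|=|T|}|\det\mathbf G_{S,T}|^2\prod_{v\notin S\cup T}a_v=\det(\operatorname{diag}(a)+\mathrm i\mathbf H).\tag{4}$$

Here $S$ is a set of users, $T$ is a set of antennas, and the empty minor equals one. Hence $f_{\mathbf G}$ is convex and nondecreasing on $\mathbb R^V$, and $f_{\mathbf G}(u)\ge\sum_vu_v$. Its gradient is $q(\mathbf G^u)$. Since $|S|=|T|\le K$ in (4), the gradient satisfies

$$\sum_i(1-q_i)=\sum_j(1-q_j)\le K.\tag{5}$$

For a price $\eta>0$, put

$$\Phi_{\mathbf G}=f_{\mathbf G}+\eta\Pi,\qquad \bar f=\mathbb Ef_{\mathbf G},\qquad\bar\Phi=\bar f+\eta\Pi.$$

Both $\Phi_{\mathbf G}$ and $\bar\Phi$ are convex and attain their minima on $u\ge0$. All partial derivatives are nonnegative at a minimizer, so every minimizer satisfies

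$$d_v(u)\le1/\eta\quad\text{for all }v.\tag{6}$$

**Lemma 1.**

(a) Let $Y\not\equiv0$ be a nonnegative constant plus a positive semidefinite Hermitian form in a centered circular Gaussian vector. Then $\mathbb E\log Y\ge\log\mathbb EY-\gamma$.

(b) Let $Y\not\equiv0$ be a linear combination of the quantities $|\det\mathbf G_{S,T}|^2$ with deterministic nonnegative coefficients. Then
$$\mathbb E\,e^{\beta(\log Y-\mathbb E\log Y)}\le e^{9\beta^2K}\qquad\text{for }|\beta|\le1/2.$$
In particular, $\operatorname{Var}(\log Y)\le18K$.

*Proof:* See Appendix A. ∎

Let $\mathbf G'$ be an independent copy of $\mathbf G$, and let $\mathbb E'$ average over $\mathbf G'$ only. For $\tau>0$, define

$$\tilde Z=\mathbb E'Z_{\mathbf G+\sqrt\tau\mathbf G'},\qquad\tilde f(u)=\log\tilde Z(e^u),\qquad\tilde q=\nabla\tilde f.$$

**Lemma 2.** For every $\mathbf G$ and $u$, we have $f_{\mathbf G}(u)\le\tilde f(u)$ and
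$$\tau\sum_j\theta^u_{ij}\,\tilde q_i(u)\,\tilde q_j(u)\le1\qquad\text{for every user }i.$$

*Proof:* See Appendix B. ∎

These lemmas lead to the main structural result.

**Theorem 1.** The following statements hold for every variance profile.

(a) For every $\eta>0$,
$$C\le\mathbb E\min_{u\ge0}\Phi_{\mathbf G}(u)\le C+7\eta^{1/5}K.$$

(b) If $0<\varepsilon\le1/2$ and $0<\eta\le\varepsilon^{15/\varepsilon}$, then
$$C\le\min_{u\ge0}\bar\Phi(u)\le C+18\varepsilon K.$$

(c) For every $\mathbf G$ and every $u\ge0$,
$$\|q(\mathbf G^u)-q(\mathbf G)\|_2^2\le4\big(f_{\mathbf G}(u)-f_{\mathbf G}(0)\big).$$

*Proof:* The lower bounds hold because $f_{\mathbf G}$ is nondecreasing and $\mathbb Ef_{\mathbf G}(0)=C$. The rest of the proof has four stages. The first two prove (a), the third proves (b), and the fourth proves (c).

*1) Averaging a weak copy inside the logarithm.* We show that

$$\mathbb E\tilde f(0)\le C+3\sqrt\tau K.\tag{7}$$

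Fix $\mathbf G$. Let $\Psi(\mathbf A)$ be the vector of all minors of $\mathbf A$, so that $Z_{\mathbf A}(\mathbf 1)=\|\Psi(\mathbf A)\|^2$. Expanding by rows gives

$$\Psi(\mathbf G+\operatorname{diag}(z)\mathbf G')=\sum_{I}\Psi_I\prod_{i\in I}z_i,$$

where $I$ runs over sets of users. The vector $\Psi_I$ is linear in each row of $\mathbf G'$ indexed by $I$ and does not involve the other rows of $\mathbf G'$. Different terms are orthogonal under $\mathbb E'$. Therefore

$$\tilde Z(\mathbf 1)=\sum_I\tau^{|I|}W_I,\qquad W_I=\mathbb E'\|\Psi_I\|^2.$$

Put $\sigma=\sqrt\tau$ and $J=\mathbb E'\log Z_{\mathbf G+\sqrt\sigma\mathbf G'}(\mathbf 1)$. Multiplying the rows of $\mathbf G'$ by independent uniform phases does not change its law. By subharmonicity, the mean of $\log\|A+zB\|^2$ over $|z|=1$ is at least $\log\|A\|^2$. By symmetry, it is also at least $\log\|B\|^2$.

Apply this to the phases one at a time, and then apply Lemma 1(a) to each row in $I$. For every $I$ with $W_I>0$, we obtain

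$$J\ge\mathbb E'\log\big(\sigma^{|I|}\|\Psi_I\|^2\big)\ge\log(\sigma^{|I|}W_I)-\gamma|I|.$$

It follows that $\tilde Z(\mathbf 1)\le e^J(1+e^\gamma\tau/\sigma)^K$, so $\tilde f(0)\le J+2\sqrt\tau K$. Finally, $\mathbb EJ=C((1+\sigma)\theta)\le C+\sigma K$. This proves (7).

*2) Back-off that depends on the fading.* Keep $\mathbf G$ fixed and let

$$h(\eta)=\min_{u\ge0}\big[\tilde f(u)+\eta\Pi(u)\big].$$

At a minimizer, $\eta d_v\le\tilde q_v$ for all $v$, and $0<\tilde q_v\le1$. The polynomial $\tilde Z$ has the same form as (4), so $\tilde q$ satisfies (5). Hence

$$\Pi\le\sum_i\frac{d_i}{\tilde q_i}\le\frac K\eta,\qquad
\sum_j\frac{d_j}{\tilde q_j}=\Pi+\sum_j(1-\tilde q_j)\frac{d_j}{\tilde q_j}\le\frac{2K}\eta.$$

Hölder's inequality and Lemma 2 now give

$$\Pi^3\le\Big(\sum_{i,j}\theta^u_{ij}\tilde q_i\tilde q_j\Big)\Big(\sum_i\frac{d_i}{\tilde q_i}\Big)\Big(\sum_j\frac{d_j}{\tilde q_j}\Big)\le\frac{2K^3}{\tau\eta^2}.$$

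The function $h$ is concave, and $h(0+)=\tilde f(0)$. Wherever it is differentiable, $h'(\eta)$ equals the value of $\Pi$ at a minimizer. Integrating over $\eta$ gives

$$h(\eta)\le\tilde f(0)+3(2\eta/\tau)^{1/3}K.$$

By Lemma 2, $\min\Phi_{\mathbf G}\le h(\eta)$. Take expectations, use (7), and choose $\tau=\eta^{2/5}$. Since $3(1+2^{1/3})<7$, part (a) follows.

*3) Removing the dependence on the fading.* Let $U=U(\mathbf G)$ be the least-norm minimizer of $f_{\mathbf G}+\varepsilon^5\Pi$ over $u\ge0$. It is integrable because $\sum_vU_v\le f_{\mathbf G}(U)$. Put $\bar u=\mathbb EU$. Part (a), inequality (6) and the convexity of $\Pi$ give

$$\mathbb Ef_{\mathbf G}(U)\le C+7\varepsilon K,\qquad\Pi(\bar u)\le\varepsilon^{-5}K.\tag{8}$$

Define

$$R=\frac6\varepsilon\log\frac1\varepsilon,\qquad\mathcal H=\{v:\bar u_v>R\},\qquad w_v=(\bar u_v-R)_+.$$

We will show that the deterministic back-off $w$ satisfies the bound in (b).

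First we bound $|\mathcal H|$. Suppose that $\mathcal H$ contains $N'$ antennas. Every monomial in (4) contains at least $N'-K$ of them, so $\bar f(\bar u)\ge C+R(N'-K)$. On the other hand, (3), Jensen's inequality and (8) give

$$\bar f(\bar u)\le K\log(1+\varepsilon^{-5})+\mathbb E\sum_vU_v\le C+K\big[\log(1+\varepsilon^{-5})+7\varepsilon\big]\le C+RK.$$

Thus $N'\le2K$ and $|\mathcal H|\le3K$.

Next, set $a_v=1$ for $v\notin\mathcal H$ in (4). For $A\subseteq\mathcal H$, let $Y_A$ be the coefficient of $\prod_{v\in A}a_v$. We ignore the sets with $Y_A\equiv0$ and write $u(A)=\sum_{v\in A}u_v$. Since $U\ge0$,

$$\log Y_A+U(A)\le f_{\mathbf G}(U).$$

The left side is linear in $U$. Taking expectations therefore gives, for every $A$,

$$\mathbb E\log Y_A+\bar u(A)\le C+7\varepsilon K.\tag{9}$$

We have $e^{f_{\mathbf G}(w)}=\sum_AY_Ae^{\bar u(A)-R|A|}$. Use Jensen's inequality, the subadditivity of $x\mapsto x^\varepsilon$, Lemma 1(b) and (9) to obtain

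$$\begin{aligned}
\bar f(w)&\le\frac1\varepsilon\log\sum_A\mathbb E\big[Y_A^\varepsilon\big]\,e^{\varepsilon\bar u(A)-\varepsilon R|A|}\\
&\le C+7\varepsilon K+9\varepsilon K+\frac{|\mathcal H|}{\varepsilon}\log(1+e^{-\varepsilon R})\\
&\le C+17\varepsilon K.
\end{aligned}$$

The last step uses $e^{-\varepsilon R}=\varepsilon^6$. Finally,

$$\eta\Pi(w)\le\eta e^{2R}\Pi(\bar u)\le\varepsilon^{3/\varepsilon-5}K\le\varepsilon K.$$

This proves (b).

*4) The resolvent diagonal.* Let $\mathbf H$ be formed from $\mathbf G^u$, and put $\mathbf R=(\mathbf I+\mathrm i\mathbf H)^{-1}$ and $\mathbf X=\operatorname{diag}(x)$. By (4), the second derivative of $f_{\mathbf G}$ at $u$ in direction $x$ is

$$\operatorname{tr}(\mathbf R\mathbf X^2)-\operatorname{tr}(\mathbf R\mathbf X\mathbf R\mathbf X)\le2\|x\|_2^2,$$

because $\|\mathbf R\|\le1$. This holds at every point of $\mathbb R^V$.

For $u\ge0$, the function $\Delta(x)=f_{\mathbf G}(u+x)-f_{\mathbf G}(x)$ is nonnegative. Since $f_{\mathbf G}$ is convex, the Hessian of $\Delta$ is at most $2\mathbf I$. Evaluating at $x=-\nabla\Delta(0)/2$ gives $0\le\Delta(0)-\|\nabla\Delta(0)\|_2^2/4$, which is (c). ∎

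By (6), the minimizer in part (b) leaves an SNR of at most $1/\eta$ at every node. This bound does not depend on the size, the geometry or the original SNR of the network. It therefore suffices to evaluate networks of bounded SNR.

## IV. Algorithm

Algorithm 1 minimizes either $\bar\Phi$ or $\Phi_{\mathbf G}$. We write $(f,\Phi)$ for the chosen pair, $(\bar f,\bar\Phi)$ or $(f_{\mathbf G},\Phi_{\mathbf G})$. The algorithm calls an *evaluator*, which estimates $f$ and $\nabla f$.

---

**Algorithm 1: Element-Wise Back-Off**

**Input:** profile $\theta$ and parameters $0<\eta\le\varepsilon\le1/10$.

1. Set $u^0_i=\Lambda$ for users and $u^0_j=0$ for antennas. Set $T_{\max}=\lceil\Lambda^2/\varepsilon^2\rceil$.
2. For $t=0,\dots,T_{\max}-1$, obtain an estimate $\hat q^t$ of $\nabla f(u^t)$ and update
$$u_v^{t+1}=\big[u_v^t-\varepsilon\big(\hat q_v^t-\eta d_v(u^t)\big)\big]_+.$$
3. Let $\hat u$ be the average of $u^0,\dots,u^{T_{\max}-1}$.

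**Output:** estimates of $f(\hat u)$ and $\nabla f(\hat u)$.

---

Put $B=6/\eta$ and $D=15\Lambda^2/\varepsilon$. Call $u$ *admissible* if $u\in[0,D]^V$ and $\max_vd_v(u)\le B$.

**Lemma 3.** Suppose that whenever the evaluator is called at an admissible $u$, its answer $\hat q$ satisfies

$$\|\hat q-\nabla f(u)\|_\infty\le1,\qquad\|\hat q-\nabla f(u)\|_1\le2K,\tag{10}$$

$$\Phi(u')\ge\Phi(u)+\langle\hat q-\eta d(u),u'-u\rangle-2\varepsilon K\quad\text{for all }u'\in[0,\Lambda]^V.\tag{11}$$

Then all iterates and $\hat u$ are admissible, and

$$\Phi(\hat u)\le\min_{u\ge0}\Phi(u)+68\varepsilon K+\varepsilon\Phi(u^0)/\Lambda.$$

*Proof:* See Appendix C. ∎

The next two lemmas provide a deterministic and a randomized evaluator.

**Lemma 4.** For a link $e=(i,j)$, let $M_e=\mathbb E[q_iq_j]$. Then $\partial C/\partial\theta_e=M_e$. Suppose that all row and column sums of $\theta$ are at most $B$, where $B\ge1$, and let $0<\zeta\le1/2$. A deterministic procedure computes every $M_e$ within $\zeta$, and $C(\theta)$ within $\zeta BK$, in at most $|E|\exp(cB^3\log^6(2/\zeta))$ operations.

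*Proof:* See Appendix D. ∎

**Lemma 5.** Let $0<\zeta,\delta\le1/2$. There is a randomized procedure, using at most $|E|(B\zeta^{-1}\log(nD/\delta))^c$ operations, for which the following holds outside a set of channels $\mathbf G$ of probability at most $\delta$. At any admissible $u$, with probability at least $1-\delta$, it computes all the numbers $1-q_v(\mathbf G^u)$ with relative error at most $\zeta$, and $f_{\mathbf G}(u)$ within $\zeta K$.

*Proof:* See Appendix E. ∎

**Theorem 2.** Let $\theta$ be any variance profile with $K\le N$, and let $0<\varepsilon\le1/2$.

(a) A deterministic algorithm computes $\hat C$ and $\hat q$ such that
$$|\hat C-C|\le\varepsilon K,\qquad\sum_v\big(\hat q_v-\mathbb Eq_v(\mathbf G)\big)^2\le\varepsilon K,$$
in at most $\exp(\varepsilon^{-c/\varepsilon})\,|E|\Lambda^2$ operations.

(b) A randomized algorithm computes $\hat C$ such that $|\hat C-C|\le\varepsilon K$ with probability at least $2/3$, in at most $|E|(\Lambda/\varepsilon)^c$ operations.

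*Proof:* It suffices to obtain errors $c\varepsilon K$ for $\varepsilon\le1/10$ and then rescale $\varepsilon$. Since $\Pi(u^0)\le1$, we have $\mathbb E\Phi_{\mathbf G}(u^0)\le K\Lambda+2\le3K\Lambda$.

*1) Deterministic algorithm.* Run Algorithm 1 on $\bar\Phi$ with $\eta=\varepsilon^{15/\varepsilon}$. At an admissible $u$, apply Lemma 4 to $\theta^u$ with $\zeta=\varepsilon/B$, and return

$$\hat q_v=1-\sum_{e\ni v}\theta_e^u\hat M_e.$$

By the chain rule, the same expression with the exact $M_e$ equals $\partial_v\bar f(u)$. The error is at most $\zeta d_v\le\varepsilon$ in each coordinate and at most $2\varepsilon K$ in total. This gives (10).

For (11), put $z_e=(u'-u)_i+(u'-u)_j$ and $b(z)=e^{-z}-1+z\ge0$. The convexity of $\bar f$ and the exact form of $\Pi$ give

$$\bar\Phi(u')\ge\bar\Phi(u)+\langle\nabla\bar\Phi(u),u'-u\rangle+\eta\sum_e\theta_e^u\,b(z_e).$$

Replacing $\nabla\bar f$ by $\hat q$ changes the inner product by at most $\zeta\sum_e\theta_e^u|z_e|$. Since $|z|\le1+b(z)$ and $\zeta\le\eta$, the last sum above absorbs all of this except $\zeta\Pi(u)\le\varepsilon K$. Thus (11) holds with an evaluator accuracy that does not depend on $\Lambda$.

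Lemma 3 and Theorem 1(b) give $0\le\bar f(\hat u)-C\le89\varepsilon K$. Lemma 4 and (3) evaluate $\bar f(\hat u)$ within $\varepsilon K$. Theorem 1(c) and Jensen's inequality give

$$\|\nabla\bar f(\hat u)-\mathbb Eq(\mathbf G)\|_2^2\le356\varepsilon K,$$

and $\|\hat q-\nabla\bar f(\hat u)\|_2^2\le2\varepsilon^2K$. There are $T_{\max}+1$ evaluator calls, which gives the stated cost.

*2) Randomized algorithm.* Draw $\lceil\varepsilon^{-2}\rceil$ independent channels. For each one, run Algorithm 1 on $\Phi_{\mathbf G}$ with $\eta=\varepsilon^5$. Use Lemma 5 with $\zeta=\varepsilon/D$ and fresh randomness in every call. Return the average of the estimates of $f_{\mathbf G}(\hat u)$.

Take $\delta$ to be a sufficiently small constant times $\varepsilon^2/T_{\max}$, so that the total failure probability in Lemma 5 is at most $0.1$. By (5), a successful call has $\ell_1$ error at most $2\zeta K$. Since $\|u'-u\|_\infty\le D$, conditions (10) and (11) hold. Hence, when no failure occurs,

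$$0\le f_{\mathbf G}(\hat u)-f_{\mathbf G}(0)\le\min\Phi_{\mathbf G}-f_{\mathbf G}(0)+68\varepsilon K+\varepsilon\Phi_{\mathbf G}(u^0)/\Lambda.$$

The right side is nonnegative and has mean at most $78\varepsilon K$ by Theorem 1(a). By Markov's inequality, its sample average is at most $780\varepsilon K$ with probability at least $0.9$. By Lemma 1(b) and Chebyshev's inequality, the sample average of $f_{\mathbf G}(0)$ is within $14\varepsilon\sqrt K$ of $C$ with probability at least $0.9$. The three events hold together with probability at least $0.7$. ∎

The theorem also handles inter-subnetwork interference in the uplink, and the unregularized limit $\alpha\to0$.

**Corollary 1.**

(a) Consider the uplink of a clustered network with Gaussian inputs at fixed powers. Subnetwork $m$ has $N_m$ antennas, knows the channels into them, and treats outside users as noise. The ergodic sum rates of all subnetworks can be computed deterministically, each within $2\varepsilon N_m$. The cost is at most twice the bound of Theorem 2(a) for the whole network.

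(b) Suppose that the links contain a matching that covers all users, and that the nonzero variances lie in $[2^{-b},2^b]$. For fixed $\varepsilon$, the quantity $\mathbb E\log\det(\mathbf G\mathbf G^\dagger)$ can be computed deterministically within $\varepsilon K$ in a number of operations polynomial in $n$ and $b$.

*Proof:* (a) The rate of subnetwork $m$ is $C(\theta^{\mathrm{all},m})-C(\theta^{\mathrm{out},m})$. The two profiles connect its antennas to all users and to the outside users, respectively. Each has smaller dimension at most $N_m$, and each link of the network is used in at most two profiles.

(b) Put $Y_0=\det(\mathbf G\mathbf G^\dagger)$ and $Y_1=\det(\mathbf I+\mathbf G\mathbf G^\dagger)$. For $\alpha\le1$, we have $\det(\alpha\mathbf I+\mathbf G\mathbf G^\dagger)\le Y_0+\alpha Y_1$. The bound $\log(1+x)\le4x^{1/4}$ and the Cauchy–Schwarz inequality give

$$0\le C(\theta/\alpha)+K\log\alpha-\mathbb E\log Y_0\le4\alpha^{1/4}(\mathbb EY_1)^{1/4}(\mathbb EY_0^{-1/2})^{1/2}.$$

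Hadamard's inequality gives $\mathbb EY_1\le(1+N2^b)^K$. Bound $Y_0$ below by the squared minor that contains the matching. Integrating the matched entries one at a time with $\mathbb E|x+yg_e|^{-1}\le|y|^{-1}\sqrt{\pi/\theta_e}$ gives $\mathbb EY_0^{-1/2}\le(\pi2^b)^{K/2}$.

Thus some $\alpha$ with $\log(1/\alpha)=O(K(b+\log n)+\log(1/\varepsilon))$ makes the gap at most $\varepsilon/2$. Apply Theorem 2(a) to $\theta/\alpha$ with accuracy $\varepsilon/2$. ∎

## V. Performance Evaluation

The evaluation in this section is analytical. We exhibit the error floor of the classical equivalent and then show that Theorem 1(b) is nearly sharp.

Suppose that $K=N$ and all row and column sums of $\theta$ equal $d$. The equivalent of [4] is then $K(-2\log\phi-d\phi^2)$, where $\phi=1/(1+d\phi)$. As $d\to\infty$, this is $K(\log d-1+o(1))$.

*Isolated links.* For $\theta=\rho\mathbf I$, the true rate is $K(\log\rho-\gamma+o(1))$ as $\rho\to\infty$. The equivalent is too low by $1-\gamma$ nats, or about $0.61$ bit, per user.

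*Ring.* Let the links form a cycle through all $2K$ nodes, each with variance $\rho$, and write $\mathbf G=\sqrt\rho\,\mathbf G_1$. The determinant of $\mathbf G_1$ is a sum of two independent circularly symmetric products of $K$ entries. Therefore

$$\lim_{\rho\to\infty}(C-K\log\rho)=\mathbb E\log|\det\mathbf G_1|^2=-\gamma K+O(\sqrt K).\tag{12}$$

For large $K$ and $\rho$, the equivalent is now too high by $\gamma+\log2-1$ nats, or about $0.39$ bit, per user. No constant correction repairs both examples.

As $\eta\to0$, Theorem 1(b) bounds the error of a fading-independent back-off by $O\big(K\log\log(1/\eta)/\log(1/\eta)\big)$. The ring shows that only the double logarithm could be removed. The mechanism is that of Dyson's disordered chain [14].

**Proposition 1.** For every $0<\eta\le1/2$, there is a ring for which $\min_{u\ge0}\bar\Phi(u)\ge C+cK/\log(1/\eta)$.

*Proof:* The function $\bar\Phi$ is convex and invariant under the symmetries of the cycle, so it has a constant minimizer. By (6), the remaining link variance is at most $1/\eta$. Hence

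$$\min\bar\Phi\ge K\log\rho+\mathbb E\log\det(\eta\mathbf I+\mathbf G_1\mathbf G_1^\dagger).$$

Let $K$ be a multiple of $2\ell+1$, and cut the cycle into paths of $2\ell+1$ nodes. In each path, select the $\ell$ odd links or the $\ell$ even links, whichever have the larger product of squared magnitudes in $\mathbf G_1$. By the central limit theorem, the expected logarithm of the larger product is at least $-\gamma\ell+c_0\sqrt\ell$ for an absolute constant $c_0>0$.

The selected links form the unique perfect matching of the forest induced by their endpoints, so the corresponding minor is their product up to sign. They leave $K/(2\ell+1)$ users uncovered. Keeping only this term of the Cauchy–Binet expansion gives

$$\mathbb E\log\det(\eta\mathbf I+\mathbf G_1\mathbf G_1^\dagger)\ge-\gamma K+\frac{2K}{2\ell+1}\Big(c_0\sqrt\ell-\frac12\log\frac1\eta\Big).$$

Choose $\ell=\lceil c_0^{-2}\log^2(1/\eta)\rceil$. Then take $K$ and $\rho$ large, in that order, and use (12). ∎

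Comparing this with Theorem 1(a) shows that adapting the back-off to the fading reduces the required value of $1/\eta$ from exponential to polynomial in $1/\varepsilon$.

## VI. Conclusion

Under independent Rayleigh fading, the ergodic log-det rate of any network is, up to an arbitrarily small error per user, the rate of a bounded-SNR network plus the total attenuation. This gives deterministic and randomized approximation schemes whose cost is linear in the number of links, up to factors polylogarithmic in the size and the SNR. It remains open whether a deterministic scheme can depend polynomially on $1/\varepsilon$, and whether individual RZF rates admit a comparable guarantee at all SNRs.

## Appendix A: The Proof of Lemma 1

Part (a) is the inequality behind Barvinok's estimator [8]. After diagonalizing the form, $Y/\mathbb EY$ is a convex combination of the constant $1$ and unit exponential variables. Hence $\mathbb E\varphi(Y/\mathbb EY)\le\mathbb E\varphi(\xi)$ for every convex $\varphi$, where $\xi$ is a unit exponential variable. Taking $\varphi=-\log$ proves (a).

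Let $X=\log Y-\mathbb E\log Y$. Part (a) gives $\mathbb Ee^{X/2}\le e^{\gamma/2}$. Taking $\varphi(x)=x^{-1/2}$ and using $\mathbb E\log Y\le\log\mathbb EY$ gives $\mathbb Ee^{-X/2}\le\sqrt\pi$. Since $\mathbb EX=0$, the exponential series yields, for $|\beta|\le1/2$,

$$\mathbb Ee^{\beta X}\le1+4\beta^2\big(\mathbb Ee^{|X|/2}-1\big)\le e^{9\beta^2}.\tag{13}$$

In (b), $\log Y$ is integrable because $Y$ is a nonzero polynomial in Gaussian variables. As a function of any one row, $Y$ has the form in (a). Let $\mathbb E_i$ average over row $i$, and put $X_i=\log Y-\mathbb E_i\log Y$.

Reveal the rows in order. By independence, the $i$th increment of the Doob martingale of $\log Y$ is $\mathbb E[X_i\mid\text{rows }1,\dots,i]$. By Jensen's inequality and (13), its conditional moment generating function is at most $e^{9\beta^2}$. Multiplying over the $K$ rows proves the bound. Expanding at $\beta=0$ gives the variance bound.

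## Appendix B: The Proof of Lemma 2

In this appendix, $\partial_v$ denotes differentiation in $a_v$. Add an independent centered variable of variance $s$ to $g_{ij}$. For $i\in S$ and $j\in T$, the mean of $|\det\mathbf G_{S,T}|^2$ increases by $s|\det\mathbf G_{S\setminus i,T\setminus j}|^2$. Applying this to every link gives

$$\tilde Z=\prod_{(i,j)\in E}(1+\tau\theta_{ij}\partial_i\partial_j)\,Z_{\mathbf G}.\tag{14}$$

Thus $\tilde Z\ge Z_{\mathbf G}$ coefficientwise, which proves the first claim.

Put $\mathcal D_i=\tau\sum_j\theta_{ij}\partial_i\partial_j$. All these polynomials are affine in each variable, so $\partial_i^2$ annihilates them. Hence $\tilde Z=(1+\mathcal D_i)Z'$ for a polynomial $Z'$ with nonnegative coefficients, and

$$\mathcal D_i\tilde Z=\mathcal D_iZ'\le\tilde Z\qquad\text{for }a>0.\tag{15}$$

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two known facts.

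* (Lieb–Sokal [15]) If $P_0(x)+yP_1(x)$ is stable and affine in $x_j$, then $P_0-\partial P_1/\partial x_j$ is stable or zero.
* (Brändén [16]) A real multi-affine stable polynomial $P$ satisfies $P_{x_i}P_{x_j}\ge P\,P_{x_ix_j}$ at every real point.

For multi-affine stable $P$ and $s\ge0$, the polynomial $P+syP_{x_i}$ is obtained by substituting $x_i+sy$ for $x_i$, so it is stable. By the first fact, $P-sP_{x_ix_j}$ is stable or zero.

Since $\mathbf H$ is Hermitian, $\det(\operatorname{diag}(x)+\mathbf H)$ is real, multi-affine and stable. It equals $(-1)^NZ_{\mathbf G}(a)$ when $x_i=a_i$ for users and $x_j=-a_j$ for antennas. In the variables $x$, each factor in (14) is an operator of the kind just considered. So $\tilde Z$ is stable in $x$. Returning to the variables $a$ reverses the sign in the second fact, which gives

$$\tilde Z\,\partial_i\partial_j\tilde Z\ge\partial_i\tilde Z\,\partial_j\tilde Z$$

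for every user $i$ and antenna $j$. Substitute this into (15), and use $\partial_v\tilde Z/\tilde Z=e^{-u_v}\tilde q_v$ at $a=e^u$. This proves the second claim.

## Appendix C: The Proof of Lemma 3

*Admissibility.* Initially, $d_v\le\Pi(u^0)\le1$. By (10), $\hat q_v\in[-1,2]$, so no coordinate falls by more than $2\varepsilon$ in one step.

If $\eta d_v\ge4$, then $u_v$ rises by at least $2\varepsilon$, so $d_v$ does not increase. Otherwise, the new value of $\eta d_v$ is at most $4e^{4\varepsilon}\le6$. Each coordinate rises by at most $7\varepsilon$ per step and so stays below $\Lambda+7\varepsilon T_{\max}\le D$. The admissible set is convex, so it also contains $\hat u$.

*Comparison point.* Let $u^*$ minimize $\Phi$, and put $u^\circ_v=\min(u_v^*,\Lambda)$. This truncation does not increase $f$. The links at truncated nodes have total remaining variance at most one, so $\Phi(u^\circ)\le\min\Phi+\eta$. Since $\sum_vu_v\le\Phi(u)$,

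$$\|u^0-u^\circ\|_2^2\le\|u^0\|_2^2+\|u^\circ\|_2^2\le2\Lambda\Phi(u^0).$$

*Convergence.* We follow the composite gradient argument of [17]. Put $l^t=\mathbf 1-\hat q^t+\eta d(u^t)$. By (5), (10) and admissibility, $\|l^t\|_\infty\le8$ and $\|l^t\|_1\le16K$. Hence $\|l^t\|_2^2\le128K$.

The update is the projection of $u^t-\varepsilon(\mathbf 1-l^t)$ onto the nonnegative orthant. Therefore

$$2\varepsilon\langle\mathbf 1-l^t,u^{t+1}-u^\circ\rangle\le\|u^t-u^\circ\|_2^2-\|u^{t+1}-u^\circ\|_2^2-\|u^{t+1}-u^t\|_2^2.$$

Add $2\varepsilon\langle\mathbf 1-l^t,u^t-u^{t+1}\rangle$ to both sides and complete the square to obtain

$$\langle\mathbf 1-l^t,u^t-u^\circ\rangle\le\frac{\|u^t-u^\circ\|_2^2-\|u^{t+1}-u^\circ\|_2^2}{2\varepsilon}+64\varepsilon K+\langle\mathbf 1,u^t-u^{t+1}\rangle.$$

Average over $t$, and use (11) and the convexity of $\Phi$. This gives

$$\Phi(\hat u)-\Phi(u^\circ)\le\frac{\Lambda\Phi(u^0)}{\varepsilon T_{\max}}+66\varepsilon K+\frac{K\Lambda}{T_{\max}}.$$

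The choice of $T_{\max}$ and the bound $\eta\le\varepsilon K$ finish the proof.

## Appendix D: The Proof of Lemma 4

Direct differentiation gives $\partial_{g_{ij}}\partial_{\bar g_{ij}}\log\det(\mathbf I+\mathbf G\mathbf G^\dagger)=q_iq_j$. The heat equation for the Gaussian density then gives $\partial C/\partial\theta_e=M_e$.

*Moments.* Let $s=a+b$. Expand $[(\mathbf G\mathbf G^\dagger)^a]_{ii}[(\mathbf G^\dagger\mathbf G)^b]_{jj}$ over closed walks from $i$ and from $j$. By Wick's formula, its mean is a sum of $s!$ terms, one for each pairing of entries with conjugate entries.

Identifying the paired steps produces a *pattern*. This is a bipartite multigraph with $s$ edges and two roots, in which every vertex is connected to a root. The value of the pattern is the product of $\theta$ over its edges, summed over all side-preserving maps of its vertices to $V$ that send the roots to $i$ and $j$.

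Merge the two roots and choose a spanning tree. Bound the factor of each edge outside the tree by $B$, and then sum out the tree from its leaves. This shows that every pattern has value at most $B^s$. In particular, the mean spectral measure $\mu$ of $\mathbf G\mathbf G^\dagger$ at $i$, or of $\mathbf G^\dagger\mathbf G$ at $j$, satisfies

$$\int x^s\,d\mu\le s!\,B^s.\tag{16}$$

*Polynomial approximation.* Let $T_k$ be the Chebyshev polynomial of degree $k$. For $L\ge1$, put

$$r(x)=\frac{T_k(1-2x/L)}{T_k(1+2/L)},\qquad p(x)=\frac{1-r(x)}{1+x}.\tag{17}$$

All roots of $r$ are positive and $r(-1)=1$. So $r(x)=\sum_sr_s(-x)^s$ with $r_s\ge0$ and $\sum_sr_s=1$. It follows that $p$ is a polynomial of degree $k-1$ with coefficients in $[-1,1]$. The standard Chebyshev bounds give

$$|r(x)|\le2e^{-k/\sqrt L}\ \text{ on }[0,L],\qquad|r(x)|\le(4x/L)^k\ \text{ for }x>L.\tag{18}$$

Take $L=16kB$. By Jensen's inequality, (16) and (18),

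$$\mathbb E\big|[p(\mathbf G\mathbf G^\dagger)]_{ii}-q_i\big|^2\le\int r^2\,d\mu\le4e^{-\frac12\sqrt{k/B}}+4^{-k}.$$

The same bound holds for antennas. With $k=\lceil cB\log^2(2/\zeta)\rceil$ and $c$ large, it is at most $(\zeta/6)^2$. Thus $\mathbb E\big([p(\mathbf G\mathbf G^\dagger)]_{ii}[p(\mathbf G^\dagger\mathbf G)]_{jj}\big)$ is within $\zeta/2$ of $M_e$.

*Discarding terms.* Put

$$\lambda=\frac{\zeta}{2k^2(2k)!\,(2B)^{2k}}.$$

Split $\theta$ into its *heavy* entries, which exceed $\lambda$, and its *light* entries. Expand each pattern according to which of its edges are heavy and which are light.

Suppose that a light edge is not a bridge after the roots are merged. Then some spanning tree avoids it, and the term is at most $\lambda B^{2k}$. Discard all such terms. There are at most $k^2(2k)!\,2^{2k}$ of them, so the added error is at most $\zeta/2$.

*Computing the remaining terms.* In each remaining term, the heavy components of the merged pattern form a tree joined by light edges. Process this tree from the leaves.

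For a nonroot component, place its attachment vertex at each node in turn and enumerate the placements of its other vertices. Each node has at most $B/\lambda$ heavy links, so there are at most $(B/\lambda)^{2k}$ placements. Weight each placement by its heavy variances and by the vectors already received from child components. The sums form a vector indexed by nodes. Pass it to the parent by one multiplication with the light matrix, at cost $O(|E|)$.

For the root component, carry out the same enumeration once for each link $(i,j)$. Since $\log(B/\lambda)=O(k\log k)$, the total cost is $|E|\exp(O(k^2\log k))$, which is within the stated bound.

*The rate.* We have $C(\theta)=\int_0^1\sum_e\theta_eM_e(t\theta)\,dt$. Keep the same polynomial and the same heavy links for every $t$. The error bounds remain valid, and a term with $s$ edges is multiplied by $t^s$. Integrating each term exactly gives $C(\theta)$ within $\zeta\sum_e\theta_e\le\zeta BK$.

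## Appendix E: The Proof of Lemma 5

*A uniform norm bound.* The iterates depend on $\mathbf G$, so we bound $\|\mathbf G^u\|$ for all admissible $u$ at once. Rounding $u$ down to integers does not decrease this norm, and it leaves $d_v\le e^2B$. It therefore suffices to treat the rounded vectors.

Let $x\in\{0,\pm1\}^K$ and $y\in\{0,\pm1\}^N$ have supports of sizes $s,t\ge1$. The variable $x^{\mathsf T}\mathbf G^uy$ is complex Gaussian with variance at most $e^2B\min(s,t)$. It depends on $u$ only through the coordinates in the two supports. For given $s$ and $t$, there are thus at most $(2n(D+1))^{s+t}$ such variables.

Put $\ell=\log(4n(D+1)/\delta)$. By a union bound, with probability at least $1-\delta$ all of them satisfy

$$|x^{\mathsf T}\mathbf G^uy|^2\le e^2B\min(s,t)(s+t)\ell\le2e^2B\ell\,st.$$

Let a real unit vector have sorted magnitudes $z_1\ge z_2\ge\cdots$, extended by zero. It equals $\sum_s(z_s-z_{s+1})x_s$, where $x_s$ is its sign vector on the $s$ largest coordinates. Moreover,

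$$\sum_s(z_s-z_{s+1})\sqrt s=\sum_sz_s(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log n}.$$

Splitting complex vectors into real and imaginary parts now gives

$$\|\mathbf G^u\|^2\le L:=8e^2B\ell(1+\log n)^2\quad\text{for all admissible }u.$$

*The diagonal.* We use random projections as in [18]. Form $\mathbf H$ from $\mathbf G^u$, so that $1-q_v=[\mathbf H^2(\mathbf I+\mathbf H^2)^{-1}]_{vv}$. Take $p$ and $r$ from (17), with this $L$ and $k=\lceil c\sqrt L\log(2/\zeta)\rceil$. Put $\mathbf W=\mathbf H(\mathbf I-\mathrm i\mathbf H)p(\mathbf H^2)$. Then

$$\mathbf W\mathbf W^\dagger=\mathbf H^2(\mathbf I+\mathbf H^2)^{-1}\big(\mathbf I-r(\mathbf H^2)\big)^2.$$

By (18), $[\mathbf W\mathbf W^\dagger]_{vv}$ approximates $1-q_v$ with relative error at most $\zeta/3$.

For a standard complex Gaussian vector $\xi$, the variable $|(\mathbf W\xi)_v|^2$ is exponential with mean $[\mathbf W\mathbf W^\dagger]_{vv}$. Averaging $O(\zeta^{-2}\log(n/\delta))$ independent copies estimates all these means with relative error at most $\zeta/3$, with probability at least $1-\delta/2$. Each product $\mathbf W\xi$ costs $O(k|E|)$ operations.

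*The value.* With $\mathbf A=\mathbf G^u\mathbf G^{u\dagger}$,

$$\log\det(\mathbf I+\mathbf A)=\int_0^1\operatorname{tr}\big[\mathbf A(\mathbf I+t\mathbf A)^{-1}\big]\,dt.$$

The integrand is nonincreasing and at most $KL$. A right-endpoint sum with $\lceil2L/\zeta\rceil$ points therefore has error at most $\zeta K/2$.

The integrand equals $t^{-1}\sum_i(1-q_i(\sqrt t\,\mathbf G^u))$. Estimate it at each point by the preceding method, with relative error $\zeta/(2L)$ and total failure probability $\delta/2$. Adding $\sum_vu_v$ gives $f_{\mathbf G}(u)$ within $\zeta K$, at the stated cost.
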